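# Recovering linear images of sparse signals: computable risk bounds beyond $\ell_1$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate linear forms and linear images of a signal $x$ from the observation $\omega=Ax+\xi\in\mathbf R^m$, when $x$ lies in a convex compact set and $Cx$ is $s$-sparse. Juditsky and Nemirovski recently designed an $\ell_1$-estimate with a risk bound that is computable for an arbitrary matrix $A$. We give an efficiently computable estimate and risk bound of the same generality, and improve on theirs in two ways. First, on every instance our bound competes with the bound they would obtain from the best weighted penalty assembled from a given dictionary. Second, their bound ceases to vanish with the noise once $s$ exceeds the order of $\sqrt m$, for every matrix with a fixed undersampling ratio. For every such (rational) ratio, our bound certifies a nearly minimax rate on suitable matrices up to $s=(\frac12-\alpha)m$, with $\alpha>0$ arbitrarily small. No method can go beyond $m/2$.

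## 1 Introduction

**The problem** studied below comes from [1]:

> $(\mathfrak P)$ We know matrices $A\in\mathbf R^{m\times n}$ and $C\in\mathbf R^{p\times n}$, a convex compact set $\mathcal X\subset\mathbf R^n$, and an integer $1\le s\le p$. We observe
> $$\omega=Ax+\xi_x,\qquad x\in\mathcal X^s:=\{x\in\mathcal X:\|Cx\|_0\le s\},$$
> and want to estimate a linear form $g^Tx$ or a linear image $Bx$. The estimate should come with a risk bound computed from the data of the problem.

The noise is described by norms $\pi_\delta$ (see Section 2.1) with conjugates $\pi_\delta^*$. Put $\overline{\mathcal X}=\mathcal X-\mathcal X$ and $\mathcal W_\delta=\{z\in\overline{\mathcal X}:\pi_\delta^*(Az)\le2\}$. The basic result of [1] (Proposition 3.1 and Section 3.2) is that a properly designed $\ell_1$-estimate of $g^Tx$ has $\epsilon$-risk at most
$$\mathrm{Opt}_\delta[g|C,s]=\max\{g^Tz:\ z\in\mathcal W_\delta,\ \|Cz\|_1\le2s\|Cz\|_\infty\},\tag{1}$$
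with $\delta=\epsilon/(2p)$.

This bound has two weaknesses. It changes when the rows of $C$ are rescaled, although the problem does not. Also, when $C=I$, $n\ge2m$ and $s>\sqrt m$, it vanishes with the noise only for forms that can be estimated without any sparsity (Observation 2.2).

**Related work.** The square-root limit was identified in [2] for a linear programming test of the nullspace property. Other tests for arbitrary matrices use semidefinite relaxation [3] or enumerate small sets of columns [4, 5]. Their polynomial-time guarantees also stop at sparsity of order $\sqrt m$, and there is evidence that this is unavoidable for Gaussian matrices [5, 6].

Special matrices do better, each with an analysis of its own. Examples are lossless expanders [7], real Tanner codes [8, 9], and the recent restricted isometries of order $m^{2/3-o(1)}$ [10]. Without noise, algebraic decoding of Vandermonde matrices reaches $s=m/2$ [11]. Weighted penalties are discussed in [2], and preconditioned and rescaled versions of the Lasso are studied in [12, 13].

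We use several known ideas. Shrinking bounds one at a time is standard in integer programming, and is close to the rescaling procedure of [13]. Our relaxation is a version of Lasserre's hierarchy [14], converted into an estimate in the usual sum-of-squares manner [15]. The matrices of Section 4.2 route symbols along an expander as in the codes of Alon, Edmonds and Luby [16], and use local spreading as in [8]. Sum-of-squares proofs of distance for expander codes over finite alphabets are due to Jeronimo, Srivastava and Tulsiani [17].

**Our contribution.** Our estimate first localizes $Cx$ by a sequence of convex programs, and only then minimizes the $\ell_1$-norm. Its main parameters are a finite dictionary $\mathcal F\subset\mathbf R^p$ and a level $k$. For fixed $k$, the estimate and its risk bound $\mathrm{Opt}^*[g]$ are efficiently computable.

**A.** For all data (Propositions 3.2 and 3.3),
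$$\mathrm{Risk}_\epsilon\le\mathrm{Opt}^*[g]\le\min\Big\{\mathrm{Opt}_\delta[g|C,s],\ 3\inf_S\mathrm{Opt}_\delta[g|SC,3\varsigma(S)s]\Big\}.$$
Here $S$ runs over the matrices whose rows are positive multiples of elements of $\mathcal F$, subject only to a numerical tolerance, and $\varsigma(S)$ is the largest number of nonzeros in a column of $S$. This holds already at level $0$, which uses no semidefinite relaxation. The gain over (1) can be of order $\sqrt{n/\ln n}$ even for diagonal $A$.

**B.** For every restricted isometry of order $\bar s$, level $k$ certifies sparsity of order $\sqrt{k\bar s}$ (Proposition 4.1). This extends to risk bounds the trade-off known for certification [5].

**C.** For every rational $m/n\in(0,1)$ and every $\alpha\in(0,\frac12)$, there are matrices on which a fixed level certifies the minimax $\ell_1$-rate, up to a logarithmic factor, for all $s\le(\frac12-\alpha)m$ (Proposition 4.2). The procedure is told nothing about their structure. The limit of performance of computable risk bounds thus moves from order $\sqrt m$ to the identifiability limit $m/2$.

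Two qualifications are needed. We use more contrasts than [1], so the $\delta$ in A is smaller than $\epsilon/(2p)$; the cost is discussed after Proposition 3.2. Also, the level in C is a very large constant depending on $m/n$ and $\alpha$. That result establishes polynomial complexity, and we do not claim that it is practical.

**Organization of the paper.** Section 2 collects the tools. Section 3 presents the estimate, its design, and result A. Section 4 deals with the recovery of $Cx$ and its images and proves B and C. Two routine proofs are in the appendix.

## 2 Preliminaries

### 2.1 Observation schemes

As in [1], we are given norms $\pi_\delta$ on $\mathbf R^m$ such that
$$\mathrm{Prob}\{|h^T\xi_x|>\pi_\delta(h)\}\le\delta\qquad\forall\,h\in\mathbf R^m,\ x\in\mathcal X,\ \delta\in(0,1).$$
This covers bounded, sub-Gaussian, Poisson and discrete observations. In the *Gaussian case* $\xi_x\sim\mathcal N(0,\sigma^2I)$ we have $\pi_\delta=\sigma\chi_\delta\|\cdot\|_2$, where $\chi_\delta\le\sqrt{2\ln(2/\delta)}$ is the $(1-\delta/2)$-quantile of $\mathcal N(0,1)$.

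The $\epsilon$-risk of an estimate is the smallest $\rho$ such that, for every $x\in\mathcal X^s$, its error exceeds $\rho$ with probability at most $\epsilon$.

A contrast matrix $H$ is *admissible* if, for some $M$, it has at most $M$ columns and all of them have $\pi_{\epsilon/M}$-norm at most 1. Then $\|H^T\xi_x\|_\infty\le1$ with probability at least $1-\epsilon$. We set
$$\mathcal V[\omega]=\{v\in\mathcal X:\|H^T(\omega-Av)\|_\infty\le1\},\qquad\mathcal W[H]=\{z\in\overline{\mathcal X}:\|H^TAz\|_\infty\le2\},$$
so that $\mathcal V[\omega]-\mathcal V[\omega]\subset\mathcal W[H]$.

We use "efficiently computable" as [1] does: the computation consists of polynomially many explicit convex programs of polynomial size, which we treat as solved exactly.

### 2.2 Starting points

A convex set can always be handled with a single contrast.

**Observation 2.1.** *Let $\mathcal Q\subset\overline{\mathcal X}$ be convex and compact.*

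*(i) If $\mathcal Q\cap\mathcal W_\delta=\emptyset$, there is $h$ with $\pi_\delta(h)\le1$ and $h^TAz>2$ on $\mathcal Q$.*

*(ii) If $0\in\mathcal Q$, then for every $e\in\mathbf R^n$ there is $h$ with $\pi_\delta(h)\le1$ and*
$$\max\{e^Tz:z\in\mathcal Q,\ h^TAz\le2\}\le\max\{e^Tz:z\in\mathcal Q\cap\mathcal W_\delta\}.$$

**Proof.** Item (i) is trivial for empty $\mathcal Q$. Otherwise it follows by exchanging the extrema in $\min_{z\in\mathcal Q}\max_{\pi_\delta(h)\le1}h^TAz>2$. Item (ii) is [1, Observation 2.2]. In both cases $h$ is obtained from a convex program. $\square$

The next observation records the two limits of performance. Its first part adapts the argument of [2].

**Observation 2.2.** *Let $C=I$, $m<n$, $0\in\mathrm{int}\,\mathcal X$, and $n'=\min[n,2m]$.*

*(i) Let $s>n'/(2\sqrt{n'-m})$; for $n\ge2m$ this reads $s>\sqrt m$. Then for every $g\notin\mathrm{Im}A^T$, the bound (1) is at least a positive number that does not depend on the noise.*

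*(ii) If $s>m/2$, two distinct signals in $\mathcal X^s$ have the same image under $A$.*

**Proof.** (i) Let $P$ be the orthoprojector onto the vectors of $\mathrm{Ker}A$ supported on the first $n'$ coordinates. Its trace is at least $n'-m$, so $P_{ii}\ge(n'-m)/n'$ for some $i$. The vector $z=Pe_i$ satisfies
$$\|z\|_1\le\sqrt{n'P_{ii}}\le\frac{n'}{\sqrt{n'-m}}\,z_i<2s\|z\|_\infty.$$
The strict inequality $\|z\|_1<2s\|z\|_\infty$ persists in a neighbourhood of $z$ in $\mathrm{Ker}A$, and $g$ does not vanish identically there. A small multiple, of suitable sign, of a point of this neighbourhood is feasible in (1) for every noise and has a positive objective value.

(ii) Some nonzero kernel vector has at most $m+1\le2s$ nonzero entries. Scale it down and write it as a difference of two $s$-sparse vectors. $\square$

### 2.3 Pseudo-expectations

Fix a level $1\le k\le p$ and a step $\eta>0$. A *$j$-junta* is a function of $u\in\eta\mathbf Z^p$ that depends on at most $j$ coordinates. Let $\mathcal J_j$ be the linear span of the $j$-juntas. A *pseudo-expectation of sparsity $s$* is a linear functional $E$ on $\mathcal J_{2k}$ with three properties.

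- **(E1)** For every $T$ with $|T|\le2k$, the restriction of $E$ to functions of $u_T$ is the expectation under a finitely supported probability distribution.
- **(E2)** $E\phi^2\ge0$ for all $\phi\in\mathcal J_k$.
- **(E3)** $E[\psi\cdot(s-\|u\|_0)]\ge0$ for every nonnegative $k$-junta $\psi$.

By (E1), $E$ preserves every pointwise inequality that involves at most $2k$ coordinates.

A *pattern* is a pair $(T,a)$ with $|T|=k$ and $a\in(\eta\mathbf Z)^T$. It is *$t$-close* to a set $\mathcal Y\subset\mathbf R^p$ if $\|y_T-a\|_\infty\le t$ for some $y\in\mathcal Y$. We write $\mathcal M(\mathcal Y,t,s)$ for the set of pseudo-expectations of sparsity $s$ under which every pattern of positive probability is $t$-close to $\mathcal Y$.

Suppose that $\mathcal Y$ is convex and has diameter $O(L\eta)$, and that $t\le\eta$. Closeness is then a convex feasibility problem, and $\mathcal M(\mathcal Y,t,s)$ is described by linear matrix inequalities of size $(pL)^{O(k)}$ in the local probabilities.

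## 3 Estimating linear functionals

Fix a finite dictionary $\mathcal F\subset\mathbf R^p$ that contains the standard basis and is normalized by $\|f\|_\infty=1$. Fix also a level $0\le k\le p$ and a positive number $R\ge2\max_{z\in\overline{\mathcal X}}\|Cz\|_1$. For $b\in\mathbf R^p_+$ we write $b(f)=\sum_{i:f_i\ne0}b_i$.

### 3.1 Risk analysis

Given positive radii $r=(r_0,(r_f)_{f\in\mathcal F})$, let $\mathcal K(r)$ be the polytope of all $y\in\mathbf R^p$ such that $\|y\|_1\le r_0$ and
$$\exists b\ge0:\quad\sum_ib_i\le2s,\qquad|f^Ty|\le r_f\min[1,b(f)]\quad\forall f\in\mathcal F.$$
Put $L=42p^2$ and $\eta=r_0/L$. For $\mathcal W$ equal to $\mathcal W[H]$ or $\mathcal W_\delta$, let $\mathcal Y=C\mathcal W\cap\mathcal K(r)$ and
$$\Phi_f(r|\mathcal W)=\max_{y\in\mathcal Y}f^Ty,\qquad\Phi_0(r|\mathcal W)=p\eta+2\max_{E\in\mathcal M(\mathcal Y,\eta,2s)}E\|u\|_1.\tag{2}$$

A *schedule* starts with all radii equal to $R$. Each of its finitely many steps picks an index $j\in\{0\}\cup\mathcal F$ and multiplies $r_j$ by $2/3$. At level $k=0$ the index $0$ is not used. The schedule is *valid for $\mathcal W$* if before each step the chosen index satisfies $\Phi_j(r|\mathcal W)\le\frac23r_j$.

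**The estimate.** Given $H$, a schedule and $\omega$, we maintain a point $\bar y\in\mathbf R^p$ and segments $I_f$, $f\in\mathcal F$. Initially $\bar y$ is any point of $C\mathcal X$ and $I_f=f^T\bar y+[-R/2,R/2]$.

Let $o_f$ be the point of $I_f$ nearest to zero. The current *localizer* $\mathcal P$ is the polytope of all $y$ such that $\|y-\bar y\|_1\le r_0/2$ and
$$\exists b\ge0:\quad\sum_ib_i\le s,\qquad f^Ty\in I_f,\quad|f^Ty-o_f|\le r_fb(f)\quad\forall f\in\mathcal F.$$
We follow the schedule, writing $\mathcal Y'=C\mathcal V[\omega]\cap\mathcal P$.

- At a step with index $f$, replace $I_f$ by $\{f^Ty:y\in\mathcal Y'\}$, and then reduce $r_f$.
- At a step with index $0$, find $E'\in\mathcal M(\mathcal Y',\eta/2,s)$, replace $\bar y$ by $E'u$, and then reduce $r_0$.

After the last step, take
$$\widehat x\in\mathrm{Argmin}\{\|Cv\|_1:\ v\in\mathcal V[\omega],\ Cv\in\mathcal P\}.\tag{3}$$
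If one of these problems is infeasible, $\widehat x$ is arbitrary. Finally, set
$$\mathcal Z(r)=\{z:\ Cz\in\mathcal K(r),\ \|Cz\|_1\le2s\|Cz\|_\infty\}.$$

**Proposition 3.1.** *Let the schedule be valid for $\mathcal W[H]$, with final radii $r$. If $x\in\mathcal X^s$ and $\|H^T\xi_x\|_\infty\le1$, then all the above problems are feasible and $\widehat x-x\in\mathcal W[H]\cap\mathcal Z(r)$.*

**Proof.** Let $y^*=Cx$, and note that $x\in\mathcal V[\omega]$. We show by induction that the current radii satisfy
$$\|y^*-\bar y\|_1\le r_0/2,\qquad f^Ty^*\in I_f,\qquad\mathrm{length}(I_f)\le r_f\quad\forall f.\tag{4}$$
This holds at the start.

Assume (4). Then $y^*\in\mathcal P$, with $b$ the indicator of the support of $y^*$. Indeed, if $b(f)=0$ then $f^Ty^*=0=o_f$, and otherwise $b(f)\ge1$. Adding the vectors $b$ of two points of $\mathcal P$ shows that $\mathcal P-\mathcal P\subset\mathcal K(r)$. Hence
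$$y^*\in\mathcal Y',\qquad\mathcal Y'-\mathcal Y'\subset\mathcal Y:=C\mathcal W[H]\cap\mathcal K(r).$$
At a step with index $f$, the new segment therefore contains $f^Ty^*$ and has length at most $\Phi_f(r|\mathcal W[H])\le\frac23r_f$.

At a step with index $0$, let $u^*$ be a coordinatewise nearest lattice point to $y^*$. It is $s$-sparse, so evaluation at $u^*$ belongs to $\mathcal M(\mathcal Y',\eta/2,s)$, and $E'$ exists. Define $E\phi=E'[\phi(u-u^*)]$. This functional satisfies (E1) and (E2). It satisfies (E3) with sparsity $2s$, because
$$1\{u_i\ne u_i^*\}\le1\{u_i\ne0\}+1\{u_i^*\ne0\}.$$
Its patterns of positive probability are $\eta$-close to $\mathcal Y'-y^*\subset\mathcal Y$. Thus $E\in\mathcal M(\mathcal Y,\eta,2s)$, and
$$\|E'u-y^*\|_1\le E\|u\|_1+p\eta/2\le\tfrac12\Phi_0(r|\mathcal W[H])\le r_0/3.$$
This completes the induction.

It follows that $x$ is feasible in (3), and that $\zeta=\widehat x-x$ satisfies $\zeta\in\mathcal W[H]$ and $C\zeta\in\mathcal K(r)$. Since $\|C\widehat x\|_1\le\|Cx\|_1$, at least half of the $\ell_1$-norm of $C\zeta$ lies on the support of $Cx$. So $\|C\zeta\|_1\le2s\|C\zeta\|_\infty$. $\square$

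### 3.2 Designing the estimate

Let $g_1,\dots,g_J$ be the forms of interest, and let $\kappa\in(0,R)$ be a numerical tolerance. Put
$$N_0=(|\mathcal F|+1)\lceil\log_{3/2}(R/\kappa)\rceil,\qquad M=2pJ+N_0\binom pk(2L+3)^k,\qquad\delta=\epsilon/M.$$

We build the schedule greedily. As long as some index $j$ has $r_j>\kappa$ and $\Phi_j(r|\mathcal W_\delta)\le\frac23r_j$, we make a step with that index. There are at most $N_0$ steps, and the final radii satisfy, for every index in use,
$$r_j\le\kappa\quad\text{or}\quad\Phi_j(r|\mathcal W_\delta)>\tfrac23r_j.\tag{5}$$

Write $\mathcal Q(r)=\{z\in\overline{\mathcal X}:Cz\in\mathcal K(r)\}$. The columns of $H$ come from Observation 2.1 as follows.

1. For each step with index $f$, apply (ii) to $\mathcal Q(r)$ and $e=C^Tf$, with the radii in force before that step.
2. For each step with index $0$, consider all patterns $(T,a)$ with $\|a\|_\infty\le r_0+\eta$ that are not $\eta$-close to $C\mathcal W_\delta\cap\mathcal K(r)$. For each of them apply (i) to $\{z\in\mathcal Q(r):\|[Cz]_T-a\|_\infty\le\eta\}$.
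3. For the final radii, apply (ii) to each $e=g_j$ and each of the $2p$ sets $\{z\in\mathcal Q(r):\|Cz\|_1\le\pm2s[Cz]_\ell\}$.

From now on $r$ denotes the final radii, and
$$\mathrm{Opt}^*[g]=\max\{g^Tz:\ z\in\mathcal W_\delta\cap\mathcal Z(r)\}.$$
This is the largest of the optimal values of $2p$ convex programs.

**Proposition 3.2.** *For every $x\in\mathcal X^s$, with probability at least $1-\epsilon$ the error $\zeta=\widehat x-x$ satisfies*
$$|g_j^T\zeta|\le\mathrm{Opt}^*[g_j]\ \ (j\le J),\qquad\|C\zeta\|_1\le r_0,\qquad|f^TC\zeta|\le r_f\ \ (f\in\mathcal F).$$
*Moreover, $\mathrm{Opt}^*[g]\le\mathrm{Opt}_\delta[g|C,s]$ for all $g$. For fixed $k$, the number and sizes of the convex programs involved are polynomial in the dimensions, $J$, $|\mathcal F|$ and $\ln(R/\kappa)$.*

**Proof.** The matrix $H$ has at most $M$ columns, so it is admissible.

The columns of item 1 give $\Phi_f(\cdot|\mathcal W[H])\le\Phi_f(\cdot|\mathcal W_\delta)$ at each step with index $f$. At a step with index $0$, a pattern that is $\eta$-close to $C\mathcal W[H]\cap\mathcal K$ satisfies the size restriction of item 2, and it cannot be one of the patterns treated there. It is therefore $\eta$-close to $C\mathcal W_\delta\cap\mathcal K$, which gives the same inequality for $\Phi_0$.

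The schedule is thus valid for $\mathcal W[H]$. By Proposition 3.1, $\pm\zeta\in\mathcal W[H]\cap\mathcal Z(r)$ with probability at least $1-\epsilon$. This gives the bounds on $C\zeta$. Each of $\pm\zeta$ lies in one of the sets of item 3, which gives the bounds on $g_j^T\zeta$. Finally, $\mathcal W_\delta\cap\mathcal Z(r)$ is contained in the feasible set of (1). $\square$

**Remark.** In the Gaussian case, passing from $\epsilon/(2p)$ to our $\delta$ multiplies (1) by at most $\chi_\delta/\chi_{\epsilon/(2p)}$. This is $O(\sqrt{k+1})$ when $J$, $|\mathcal F|$ and $\ln(R/\kappa)$ are polynomial in $p$. Both designs are computed before $\omega$ is observed, so by keeping the one with the smaller bound we never lose to [1].

### 3.3 Comparison with the best penalty

Let $S$ have rows $\lambda_jf_j^T$, with $\lambda_j>0$ and $f_j\in\mathcal F$, and at most $\varsigma$ nonzeros in each column. Then $SCx$ is $\varsigma s$-sparse, so the method of [1] can be run with the penalty $\|SCv\|_1$. Its bound on the $\ell_\infty$-error of recovering $SCx$ is
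$$\varrho[S]=\max\{\|SCz\|_\infty:\ z\in\mathcal W_\delta,\ \|SCz\|_1\le2\varsigma s\|SCz\|_\infty\}.$$
There are exponentially many choices of rows and a continuum of weights. Our single design competes with all of them.

**Proposition 3.3.** *For every such $S$ with $\kappa\max_j\lambda_j\le\varrho[S]$, and every $g$,*
$$\mathrm{Opt}^*[g]\le3\,\mathrm{Opt}_\delta[g|SC,3\varsigma s].$$

The condition only says that the accuracies $\varrho[S]/\lambda_j$ are not below the numerical tolerance.

**Proof.** Let $t=\max_j\lambda_jr_{f_j}$, attained at $j=\ell$. Every $y\in\mathcal K(r)$ satisfies
$$\|Sy\|_1\le t\sum_jb(f_j)\le2\varsigma st.\tag{6}$$

We claim that there are $z^*\in\mathcal W_\delta$ and an index $i$ with
$$[SCz^*]_i\ge\tfrac23t,\qquad\|SCz^*\|_1\le2\varsigma st.$$
If $r_{f_\ell}>\kappa$, then by (5) and (6) a maximizer in the definition of $\Phi_{f_\ell}$ provides $z^*$. Otherwise $t\le\kappa\lambda_\ell\le\varrho[S]$. In that case we scale a maximizer in the definition of $\varrho[S]$ to have $\|SCz^*\|_\infty=t$, and change its sign if needed.

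Now take $z\in\mathcal W_\delta$ with $Cz\in\mathcal K(r)$. Replacing $z$ by $-z$ if necessary, assume that $[SCz]_i\ge0$. The point $z'=(z+z^*)/2\in\mathcal W_\delta$ satisfies $\|SCz'\|_1\le2\varsigma st$ and $\|SCz'\|_\infty\ge t/3$. So $\pm z'$ and $\pm z^*$ are feasible in the problem defining $\mathrm{Opt}_\delta[g|SC,3\varsigma s]$. It remains to use $z=2z'-z^*$. $\square$

**Examples.** Let the noise be Gaussian, $C=I$, $\mathcal X=[-1,1]^n$, and let $\kappa$ be small enough for Proposition 3.3 to apply.

1. Let $A$ be positive diagonal, and let $\mathcal F$ be the standard basis. Write $\|\cdot\|_{s^2,2}$ for the Euclidean norm of the $\min[s^2,n]$ entries of largest magnitude. Since $a^Ty\le\|a\|_{s^2,2}(\|y\|_2+\|y\|_1/s)$, the choice $S=A$ gives
$$\mathrm{Opt}^*[g]\le42\sigma\chi_\delta\|A^{-1}g\|_{s^2,2}.$$
Up to the factor $O(\chi_\delta)$, this is the minimax root-mean-square error over all $s$-sparse vectors [18].

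   For instance, take $A=\mathrm{Diag}\{\sigma,1,\dots,1\}$, $g=[0;1;\dots;1]$ and $\kappa=\sigma=n^{-1/2}$. Our bound is at most $42s\sigma\chi_\delta$. The vector $e_1+\sigma g/\sqrt{n-1}$ is feasible in (1), so (1) is at least $\sigma\sqrt{n-1}$, even for $s=1$.

2. Let $A=[A',A']$, $g=[g';g']\notin\mathrm{Im}A^T$ and $s\ge2$. The kernel contains 2-sparse vectors. By the argument of Observation 2.2(i), no fixed diagonal weighting makes (1) vanish with $\sigma$. If $\mathcal F$ contains all vectors $e_i+e_j$, we may take $S=[I,I]$. Our bound is then at most three times the bound (1) for the data $(A',g',S\mathcal X,3s)$, in which the duplicates have been merged.

## 4 Recovering the sparse signal and its linear images

Proposition 3.2 bounds the $\ell_1$-risk of recovering $Cx$ by $r_0$. The same radius controls every linear form, since
$$\mathrm{Opt}^*[g]\le\min_h\{2\pi_\delta(h)+r_0\|g-A^Th\|_\infty\}\qquad\text{when }C=I.\tag{7}$$
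It also controls images $B=UC$. Take the rows of $U^TB$ as the forms $g_j^T$, as in [1, Section 4]. On the event of Proposition 3.2,
$$\|B\zeta\|_2^2=(C\zeta)^TU^TB\zeta\le r_0\max_j\mathrm{Opt}^*[g_j].$$

We now bound $r_0$ in two situations. The assumptions below serve only to predict the outcome of the computation. The computed bound is valid whether or not they hold.

### 4.1 Restricted isometries

**Proposition 4.1.** *Suppose that $\|Cz\|_2\le\beta+\|Cz\|_1/\sqrt{\bar s}$ for all $z\in\mathcal W_\delta$. If $1\le k\le s\le\sqrt{k\bar s}/18$, then $r_0\le\max[\kappa,36s\beta/\sqrt k]$.*

**Proof.** Let $E$ be feasible in (2) for $\mathcal W=\mathcal W_\delta$. Each pattern of positive probability satisfies
$$\|a\|_2\le\rho:=\beta+r_0/\sqrt{\bar s}+\eta\sqrt k.$$
Let $X_\tau=\#\{i:|u_i|>\tau\}$. By (E3), $EX_\tau\le2s$ for all $\tau>0$.

For $\tau>\rho/\sqrt k$, put $j=\lfloor\rho^2/\tau^2\rfloor<k$. Any $j+1$ coordinates have probability zero of all exceeding $\tau$ in magnitude. Hence $E\binom{X_\tau}l=0$ for $j<l\le2k$.

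Let $Q$ be the polynomial of degree at most $j$ with $Q(i)=\sqrt{j-i}$ for $i=0,\dots,j$. The polynomial $j-X-Q(X)^2$ vanishes at $0,\dots,j$, so it is a linear combination of the $\binom Xl$ with $j<l\le2k$. By (E2), $j-EX_\tau=E\,Q(X_\tau)^2\ge0$. Consequently,
$$E\|u\|_1=\int_0^\infty EX_\tau\,d\tau\le\frac{2s\rho}{\sqrt k}+\rho\sqrt k\le\frac{3s\rho}{\sqrt k}.$$
Thus $\Phi_0\le6s\beta/\sqrt k+r_0/3+7p\eta\le6s\beta/\sqrt k+r_0/2$, and (5) completes the proof. $\square$

Suppose that $\frac12\|z\|_2\le\|Az\|_2\le\frac32\|z\|_2$ for all $16\bar s$-sparse $z$. Splitting a vector into blocks of entries of decreasing magnitude gives $\|z\|_2\le2\|Az\|_2+\|z\|_1/\sqrt{\bar s}$ for all $z$. In the Gaussian case with $C=I$, the proposition therefore applies with $\beta=4\sigma\chi_\delta$.

### 4.2 Reaching the identifiability limit

#### 4.2.1 The construction

We need a small matrix whose conditioning does not depend on its size.

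**Lemma 4.1.** *Let $q\ge3$ and $K=4(120\sqrt q)^q$. For every $d\ge1$ there is $\Gamma\in\mathbf R^{qd\times qd}$ of spectral norm at most 1 such that every submatrix with $j\ge1$ columns and at least $j+d$ rows has smallest singular value at least $1/K$.*

The proof is in the appendix.

Fix a rational $\gamma\in(0,1)$ and $\alpha\in(0,\frac12)$. Choose integers $\mu\ge3/\alpha$ and $q$ with $\mu=\gamma(q-2)$. With $K$ as in the lemma, put
$$\theta=\frac1{8qK^2},\qquad K_1=\sqrt q\,K\theta^{-q},\qquad\lambda=\frac1{16(q+1)K_1^2}.$$

We use a $d$-regular bipartite graph with $N$ *blocks* $v$ on one side and $N$ *checks* $c$ on the other. Let $P=[P_{cv}]$ be its biadjacency matrix divided by $d$, and let $\Pi=\mathbf 1\mathbf 1^T/N$. We require $\|P-\Pi\|\le\lambda$.

Such graphs are available. By [19], for fixed even $d$ and all large $N$, one can construct in polynomial time a $d$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $2\sqrt{d-1}+1$ in magnitude. We fix $d$ large enough and take the bipartite double cover. Set
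$$D=(q-2)d,\qquad p=ND,\qquad k=2dD.$$

Take $\Gamma$ from Lemma 4.1; it does not depend on $N$. Split the matrix formed by its first $D$ columns into $q$ *layers* $G_1,\dots,G_q\in\mathbf R^{d\times D}$. Let $\Gamma'$ consist of the first $\mu d$ rows of $\Gamma$. For $u=(u_v)_{v\le N}$ with $u_v\in\mathbf R^D$, we define $A_*u$ as follows.

- Block $v$ forms $w_v=[\theta G_1u_v;\ \theta^2G_2u_v;\ \dots;\ \theta^qG_qu_v]$.
- The $i$-th edge $e$ at $v$ carries the vector $w_e\in\mathbf R^q$ made of the $i$-th entries of these $q$ layers.
- Check $c$ stacks the vectors on its $d$ edges into $w^c\in\mathbf R^{qd}$ and outputs $[A_*u]_c=\Gamma'w^c$.

The matrix $A_*$ has $N\mu d=\gamma p$ rows and spectral norm at most 1. Each of its rows and columns has at most $k$ nonzeros.

The decaying weights make a block with few nonzeros occupy, in effect, only a few layers. The expander then distributes the occupied layers evenly among the checks.

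#### 4.2.2 The certificate

**Lemma 4.2.** *Let $s\le(\frac12-\alpha)\gamma p$ and $K_2=3\sqrt{qd}\,KK_1$. Every level-$k$ pseudo-expectation $E$ of sparsity $2s$ satisfies*
$$E\|u\|_1\le K_2\,E\|A_*u\|_1.$$

**Proof.** The premise gives $2s\le(\mu-6)Nd$. We write $\mathrm{avg}$ for a uniform average. All quantities attached below to one block, edge or check are $dD$-juntas. We shall use twice the fact that deleting the $d$ largest magnitudes from a vector $y$ leaves Euclidean norm at most $\|y\|_1/\sqrt d$.

**1°. Blocks.** Put $\ell_v=\lceil\|u_v\|_0/d\rceil+2\le q$. Call the entries in the first $\ell_v$ layers of $w_v$ *head* entries, and the others *tail* entries.

Delete the $d$ largest magnitudes from $[G_1u_v;\dots;G_{\ell_v}u_v]$. At least $\|u_v\|_0+d$ rows remain, so Lemma 4.1 gives
$$\|u_v\|_2\le K\theta^{-\ell_v}\|w_v\|_1/\sqrt d.\tag{8}$$
Consequently,
$$\|w_{v,\mathrm{tail}}\|_1\le\sqrt{qd}\,\theta^{\ell_v+1}\|u_v\|_2\le\sqrt q\,K\theta\,\|w_v\|_1.\tag{9}$$

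**2°. Checks.** Put $\nu_c=\|[A_*u]_c\|_2/\sqrt d$. Let $I$ be any set of at most $(\mu-2)d$ positions of $w^c$, and let $\bar I$ be its complement. Add to $I$ the $d$ positions of largest magnitude in $\bar I$. Write $w^c=w'+w''$, where $w'$ is the restriction of $w^c$ to the enlarged set.

Lemma 4.1 gives $\|w'\|_2\le K\|\Gamma'w'\|_2\le K(\sqrt d\,\nu_c+\|w''\|_2)$. Hence
$$\|w^c\|_2\le K\sqrt d\,\big(\nu_c+2\|w^c_{\bar I}\|_1/d\big).\tag{10}$$

Now set
$$Y_e=\|w_e\|_1,\qquad F_v=\|w_v\|_1/d,\qquad F^c=\|w^c\|_1/d+\nu_c,$$
$$\Psi=E\,\mathrm{avg}_eY_e,\qquad\bar\nu=E\,\mathrm{avg}_c\nu_c.$$
Then $E\,\mathrm{avg}_vF_v=\Psi$ and $E\,\mathrm{avg}_cF^c=\Psi+\bar\nu$. We have $Y_e^2\le q\|w_e\|_2^2$ and $\|w_v\|_2\le\|u_v\|_2$. So (8), and (10) with $I=\emptyset$, imply
$$\mathrm{avg}_{e\ni v}Y_e^2\le K_1^2F_v^2,\qquad\mathrm{avg}_{e\ni c}Y_e^2\le K_1^2(F^c)^2.\tag{11}$$

**3°. Checks that are not overloaded.** Check $c$ receives $d[P\ell]_c$ head entries. Call it *overloaded* if $[P\ell]_c>\mu-2$, and let $b_c$ be the indicator of this event. When $b_c=0$, we can apply (10) with $I$ the set of head positions. Thus, in all cases,
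$$(1-b_c)\|w^c\|_1/d\le\sqrt q\,K\big(\nu_c+2\|w^c_{\mathrm{tail}}\|_1/d\big).$$
Every tail entry belongs to exactly one block and one check. Averaging and using (9), we get
$$E\,\mathrm{avg}_{e=(v,c)}(1-b_c)Y_e\le\sqrt q\,K\bar\nu+2qK^2\theta\,\Psi=\sqrt q\,K\bar\nu+\Psi/4.\tag{12}$$

**4°. Overloaded checks are rare.** For $N$-tuples $\phi,\phi'$ of elements of $\mathcal J_k$, let $\langle\phi,\phi'\rangle=E\,\mathrm{avg}_i\phi_i\phi_i'$. By (E2) this form is positive semidefinite; denote its seminorm by $\|\cdot\|$. Expanding the components in a basis orthonormal with respect to $E$ shows that $\|Z\phi\|\le\|Z\|\,\|\phi\|$ for every real $N\times N$ matrix $Z$.

Let $\psi$ be a nonnegative $dD$-junta, so that $\psi b_c$ is a nonnegative $k$-junta. Since $\ell_v\le\|u_v\|_0/d+3$, properties (E1) and (E3) give
$$E[\psi b_c\,\mathrm{avg}_v\ell_v]\le(\mu-3)E[\psi b_c].$$
We also have $b_c\le b_c([P\ell]_c-\mu+3)$ pointwise. Therefore
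$$E[\psi b_c]\le E\big[\psi b_c\,[(P-\Pi)\ell]_c\big].$$
Averaging over $c$ and using $\ell_v\le q$, we obtain
$$\|\sqrt\psi\,b\|^2\le\langle\sqrt\psi\,b,(P-\Pi)\sqrt\psi\,\ell\rangle\le\lambda q\,\|\sqrt\psi\,b\|\sqrt{E\psi}.$$
That is,
$$E[\psi\,\mathrm{avg}_cb_c]\le\lambda^2q^2E\psi.\tag{13}$$

**5°. Overloaded checks carry little mass.** Let $\phi_c=b_c\sqrt{F^c}$ and $\phi_v'=\sqrt{F_v}$. Both tuples have squared seminorm at most $\Psi+\bar\nu$. Since $\phi_c\phi_{c'}\le\frac12(F^cb_{c'}+F^{c'}b_c)$, inequality (13) with $\psi=F^c$ gives
$$\|\Pi\phi\|^2=E\,\mathrm{avg}_{c,c'}\phi_c\phi_{c'}\le\lambda^2q^2(\Psi+\bar\nu).$$
Writing $P=\Pi+(P-\Pi)$, we conclude that
$$E\,\mathrm{avg}_{e=(v,c)}b_c\sqrt{F_vF^c}=\langle\phi,P\phi'\rangle\le\lambda(q+1)(\Psi+\bar\nu).$$
On the other hand, (11) implies
$$E\,\mathrm{avg}_{e=(v,c)}\frac{Y_e^2}{\sqrt{F_vF^c}}\le\frac12E\,\mathrm{avg}_{e=(v,c)}\Big[\frac{Y_e^2}{F_v}+\frac{Y_e^2}{F^c}\Big]\le K_1^2(\Psi+\bar\nu),$$
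where terms with $Y_e=0$ are read as zero.

For each edge, $E$ is a true expectation on the coordinates involved. So the Cauchy–Schwarz inequality applies to the last two displays and yields
$$E\,\mathrm{avg}_{e=(v,c)}b_cY_e\le K_1\sqrt{\lambda(q+1)}\,(\Psi+\bar\nu)=(\Psi+\bar\nu)/4.\tag{14}$$

**6°. Conclusion.** Adding (12) and (14) gives $\Psi\le3\sqrt q\,K\bar\nu$. By (8), $\|u_v\|_1\le K_1dF_v$, so $E\|u\|_1\le K_1dN\Psi$. It remains to note that $N\bar\nu\le E\|A_*u\|_1/\sqrt d$. $\square$

#### 4.2.3 Putting things together

**Proposition 4.2.** *Let $\gamma\in(0,1)$ be rational and $\alpha\in(0,\frac12)$. There are constants $k,D,K_*$ such that, for every sufficiently large multiple $p$ of $D$, one can construct in polynomial time a $\gamma p\times p$ matrix $A_*$ with $\|A_*\|\le1$ and the following property. If $s\le(\frac12-\alpha)\gamma p$ and the data of $(\mathfrak P)$ satisfy*
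$$\|A_*Cz\|_\infty\le\beta+\frac{\|Cz\|_1}{K_*s}\qquad\forall z\in\mathcal W_\delta,\tag{15}$$
*then the level-$k$ design returns $r_0\le\max[\kappa,K_*s\beta]$.*

*In particular, let the noise be Gaussian, $C=I_n$, $m=\gamma n$, $\kappa\le\sigma$ and $s\le(\frac12-\alpha)m$. Let $A$ be any matrix whose entries are within $1/(K_*s)$ of those of $A_*$. Then the computed bound on the $\ell_1$-risk satisfies*
$$r_0\le2K_*s\sigma\chi_\delta.\tag{16}$$

**Proof.** Take $A_*$ as above, $K_*=16kK_2$, and $p\ge K_*\sqrt k$. Let $E$ be feasible in (2) for $\mathcal W=\mathcal W_\delta$.

A row $a^T$ of $A_*$ has at most $k$ nonzeros and $\|a\|_1\le\sqrt k$. By (15), under the local distribution on its support we have, with probability one,
$$|a^Tu|\le\Big(\beta+\frac{r_0}{K_*s}+\eta\sqrt k\Big)\sum_{i:a_i\ne0}1\{u_i\ne0\}.$$
Sum this over the rows. Each column has at most $k$ nonzeros, and $E\|u\|_0\le2s$. Lemma 4.2 then gives
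$$\Phi_0\le p\eta+4kK_2s\Big(\beta+\frac{r_0}{K_*s}+\eta\sqrt k\Big)\le\frac{K_*s\beta}4+\frac{r_0}4+2p^2\eta\le\frac{K_*s\beta}4+\frac{5r_0}{12}.$$
The first claim now follows from (5).

In the particular case, $\|A_*z\|_\infty\le\|Az\|_2+\|z\|_1/(K_*s)$, so (15) holds with $\beta=2\sigma\chi_\delta$. $\square$

**Remarks.**

1. Take $\kappa=\sigma$ and $0\in\mathrm{int}\,\mathcal X$. By (7) and (16), our bound tends to zero with $\sigma$ for *every* linear form. On the same matrices, once $s$ exceeds a multiple of $\sqrt m$ depending only on $\gamma$, the bound (1) does so only for $g\in\mathrm{Im}A^T$ (Observation 2.2(i)).

2. The constant $\frac12$ cannot be increased, whatever the matrix and the estimate (Observation 2.2(ii)). For $A=A_*$, the bound (16) is within a factor $20K_*\chi_\delta$ of the minimax risk, under the assumptions of Lemma A.1 below.

3. It was necessary to change the estimate as well as its analysis. Exact recovery of all $2t$-sparse vectors by $\ell_1$-minimization requires $m\ge t\ln(n/(4t))/\ln9$ [20, Theorem 10.11]. For fixed $\alpha$ and small $\gamma$, this excludes $s=\lfloor(\frac12-\alpha)m\rfloor$ for every matrix and every diagonal weighting.

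## A Miscellaneous proofs

**Proof of Lemma 4.1.** Let $\Gamma$ have independent $\mathcal N(0,1/(9qd))$ entries. The standard bound on the norm of a Gaussian matrix gives $\mathrm{Prob}\{\|\Gamma\|>1\}\le e^{-qd/2}$.

It suffices to treat submatrices $\Gamma''$ with $j$ columns and exactly $j+d$ rows. There are at most $4^{qd}$ of them. A standard Gaussian vector $\xi\in\mathbf R^l$ satisfies $\mathrm{Prob}\{\|\xi\|_2\le t\sqrt l\}\le(\sqrt e\,t)^l$. Hence, for a fixed unit vector $y$,
$$\mathrm{Prob}\{\|\Gamma''y\|_2\le2/K\}\le(10\sqrt q/K)^{j+d}.$$
The unit sphere of $\mathbf R^j$ has a $(1/K)$-net of at most $(3K)^j$ points. So the probability that this event occurs for some submatrix and some point of its net is at most
$$4^{qd}(30\sqrt q)^{qd}K^{-d}=4^{-d}.$$
Since $4^{-d}+e^{-qd/2}<1$, some $\Gamma$ has $\|\Gamma\|\le1$ and avoids all these events. For this $\Gamma$ and every unit $y$, we have $\|\Gamma''y\|_2\ge2/K-1/K=1/K$. $\square$

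The following bound is standard.

**Lemma A.1.** *In the Gaussian case, let $C=I$, $\|A\|\le1$, $[-\sigma,\sigma]^n\subset\mathcal X$ and $\epsilon\le\frac12$. Then every estimate of $x\in\mathcal X^s$ has $\ell_1$-risk at least $s\sigma/10$.*

**Proof.** Draw $x$ uniformly from $[-\sigma,\sigma]^s\times\{0\}$. Since $\|A\|\le1$, the observation can be simulated from the first $s$ coordinates of $x$ observed in $\mathcal N(0,\sigma^2I_s)$ noise.

In that model, the maximum over $x$ of the density of the observation has integral $(1+2/\sqrt{2\pi})^s\le1.8^s$. An $\ell_1$-ball of radius $\rho$ in $\mathbf R^s$ has volume $(2\rho)^s/s!$. So any estimate satisfies
$$\mathrm{Prob}\{\|\widehat x-x\|_1\le\rho\}\le\frac{(2\rho)^s}{s!}\cdot\frac{1.8^s}{(2\sigma)^s}\le\Big(\frac{1.8e\rho}{s\sigma}\Big)^s.$$
For $\rho=s\sigma/10$ this is less than $\frac12$. $\square$
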